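\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts,amssymb,amsthm}

\newcommand{\vect}[1]{\mathbf{#1}}
\newcommand{\matr}[1]{\mathbf{#1}}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\code}[1]{\mathcal{#1}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\minstar}[1]{\underset{#1}{\operatorname{min}^{*}}}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\perm}{perm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{exmp}{Example}
\theoremstyle{remark}
\newtheorem{remk}{Remark}

\begin{document}
\title{A Short Proof of the Permanent Bounds on the Minimum Distance of
Punctured Quasi-Cyclic LDPC Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Butler and Siegel, extending work of Smarandache and Vontobel, bounded the
minimum distance of a punctured binary quasi-cyclic (QC) code by sums of
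permanents taken from its weight matrix. Their bound applies when whole
subblocks are punctured without loss of dimension. Most of the existing proof
is spent on the case in which the natural codeword, a vector of determinants,
is zero. In this paper, we give a proof with no separate treatment of that
case. We multiply one monomial in each row of the parity-check matrix by $1+t$,
form the vector of determinants, and take its lowest nonzero coefficient in the
indeterminate $t$. This yields the bound, as well as its tighter form for
weight matrices with zero sub-rows, under the original hypotheses and from
elementary properties of determinants alone.
\end{abstract}

\section{Introduction}
\IEEEPARstart{Q}{uasi-cyclic} (QC) structure makes the low-density parity-check
(LDPC) codes of Gallager \cite{Gal63} convenient to implement, but it also
restricts their minimum distance. MacKay and Davey \cite{MD01} showed that a
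parity-check matrix made up of $J$ rows and more than $J$ columns of commuting
permutation matrices gives a minimum distance of at most $(J+1)!$. Smarandache
and Vontobel \cite{SV12} allowed circulants of arbitrary weight and obtained a
bound in terms of permanents of the weight matrix. Butler and Siegel
\cite[Theorems~9 and 12]{BS13} extended that bound to codes in which whole
subblocks are punctured without loss of dimension, and they tightened it for
weight matrices with many zeros. From it they derived length-independent limits
on the minimum distance of the AR4JA codes standardized for deep-space
communication. The same methods have since been applied to the IEEE~802 and 5G
codes \cite{But16,DMT26}.

These results share a starting point: the $J\times J$ minors of $J+1$ columns
of the polynomial parity-check matrix form a codeword whose weight is easy to
estimate. The difficulty is that all of the minors may vanish while the
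permanents do not. A different codeword must then be found that satisfies the
same estimate.

Earlier proofs look for this codeword among smaller minors. In \cite{SV12}, the
QC code is first replaced by a convolutional code so that linear algebra over a
field is available, and an inequality of Tanner \cite{Tan87} carries the result
back. The proof in \cite{BS13} stays with the QC code and uses a criterion for
dependence over finite rings. It removes rows and columns until a nonzero minor
appears, after which the removed checks must be verified and permanents of
different orders must be compared. Frolov and Rybin \cite{FR14} pass directly
to a nonzero minor of largest order. That short argument serves their coarser
bound for unpunctured codes with zero-one weight matrices, but the codeword it
produces can exceed the permanent bound (see Example~\ref{ex1}).

In this paper, we keep the size of the matrix fixed and perturb its entries. A
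positive permanent supplies a matching of rows to columns. Multiplying one
monomial at each matched position by $1+t$ forces a minor to be nonzero, and
the lowest nonzero coefficient of the vector of minors is the required
codeword. The proof needs no case distinction, iteration, theory of dependence
over rings, or comparison between permanents.

The codeword of minors and the estimate of its weight by counting terms come
from \cite{MD01,SV12}. Taking the lowest nonzero coefficient of a perturbed
determinant is a known device in elimination theory, where it appears in
Canny's generalized characteristic polynomial \cite{Can90} and in Rojas's
version for sparse systems \cite{Roj99}. It also resembles the removal of
factors $x^N-1$ that underlies Tanner's inequality. The link between matchings
and nonzero symbolic determinants is classical \cite{Edm67}. Our contribution
is the observation that a perturbation along a matching removes the degenerate
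case at no cost in weight.

We proceed as follows. Section~\ref{sec2} fixes notation. Section~\ref{sec3}
constructs the codeword and proves the main theorem of \cite{BS13}.
Section~\ref{sec4} obtains the tighter bound from the same construction and
illustrates it on the AR4JA protograph. Section~\ref{sec5} gives a summary.

\section{QC Codes and Their Polynomial Representation}
\label{sec2}
We write $[L]\triangleq\{0,1,\ldots,L-1\}$ and identify the binary
$N\times N$ circulant matrices with the elements of the commutative ring
\begin{equation*}
R\triangleq\F_2[x]/\langle x^N-1\rangle .
\end{equation*}
The argument $x$ is suppressed from the notation. Each $a\in R$ is uniquely a
sum of distinct \emph{monomials} $x^e$, $e\in[N]$, and their number is the
\emph{weight} $\wt(a)$. A product of monomials is again a monomial, and in
particular it is nonzero.

A \emph{polynomial parity-check matrix} $\matr{H}=[h_{j,i}]\in R^{J\times L}$
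defines the binary QC code
\begin{equation*}
\code{C}\triangleq\{\vect{c}\in R^L:\matr{H}\vect{c}^T=\vect{0}^T\}
\end{equation*}
of length $LN$. The components $c_i$ of a codeword are its \emph{subblocks},
and its Hamming weight is $\sum_i\wt(c_i)$. The \emph{weight matrix}, or
protomatrix, of $\matr{H}$ is the integer matrix $\matr{A}=[a_{j,i}]$ with
$a_{j,i}\triangleq\wt(h_{j,i})$.

Given $\set{P}\subset[L]$, deleting the subblocks indexed by $\set{P}$ from
every codeword gives the \emph{punctured code} $\code{C}'$. As this operation
is linear, $\dim\code{C}'=\dim\code{C}$ holds exactly when it takes nonzero
codewords to nonzero words. We write $d_{\min}$ for the least Hamming weight of
a nonzero word of a code, and $\operatorname{min}^*$ for the least positive
number in a list. Each is $+\infty$ if there is no such word or number.

For $\set{S}\subseteq[L]$, let $\matr{H}_{\set{S}}$ consist of the columns of
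$\matr{H}$ indexed by $\set{S}$, and abbreviate $\set{S}\setminus\{i\}$ to
$\set{S}\setminus i$. The \emph{permanent} of a $J\times J$ matrix
$\matr{B}=[b_{j,i}]$ is
\begin{equation}
\label{perm}
\perm(\matr{B})\triangleq\sum_{\sigma}\prod_{j\in[J]}b_{j,\sigma(j)},
\end{equation}
where $\sigma$ runs over the permutations of $[J]$; the empty matrix has
permanent $1$. Permanents of weight matrices are computed in the integers. Over
a commutative ring of characteristic two, signs play no role and \eqref{perm}
is also the determinant.

\section{Minimum Distance Bounds by Perturbation}
\label{sec3}
In this section we construct a nonzero codeword with a weight bound on each of
its subblocks. The distance bound then follows by summing over the subblocks
that are transmitted.

\subsection{Low-Weight Codewords of QC Codes}

\begin{lem}
\label{lem1}
Let $\matr{H}\in R^{J\times L}$ have weight matrix $\matr{A}$, and let
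$\set{S}\subseteq[L]$ have size $J+1$. Suppose that
$\perm(\matr{A}_{\set{S}\setminus\ell})>0$ for some $\ell\in\set{S}$. Then
there is a nonzero $\vect{c}\in R^L$, vanishing outside $\set{S}$, such that
$\matr{H}\vect{c}^T=\vect{0}^T$ and
\begin{equation}
\label{subblock}
\wt(c_i)\le\perm(\matr{A}_{\set{S}\setminus i})
\quad\text{for all } i\in\set{S}.
\end{equation}
\end{lem}
\begin{IEEEproof}
By hypothesis, $\matr{H}_{\set{S}\setminus\ell}$ has $J$ nonzero entries, no
two in the same row or column. Mark one monomial in each of them. Let
$\matr{M}$ be the $J\times L$ matrix that has the marked monomials in their
positions and zeros elsewhere. With $t$ an indeterminate, put
\begin{equation*}
\matr{B}\triangleq\matr{H}+t\matr{M},
\end{equation*}
so that $\matr{B}$ is $\matr{H}$ with each marked monomial multiplied by $1+t$.
Define $\vect{v}\in R[t]^L$ by
\begin{equation*}
v_i\triangleq\begin{cases}
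\det(\matr{B}_{\set{S}\setminus i}) & \text{if } i\in\set{S}\\
0 & \text{otherwise.}
\end{cases}
\end{equation*}
The $j$th entry of $\matr{B}\vect{v}^T$ is the cofactor expansion of the
determinant of $\matr{B}_{\set{S}}$ with a second copy of its $j$th row
appended. A determinant with two equal rows is zero over any commutative ring,
so
\begin{equation}
\label{kernel}
(\matr{H}+t\matr{M})\,\vect{v}^T=\vect{0}^T .
\end{equation}

The coefficient of $t^J$ in $v_\ell$ is
$\det(\matr{M}_{\set{S}\setminus\ell})$, which is the product of the marked
monomials. Hence $\vect{v}\ne\vect{0}$, and for some $k\ge0$ we may write
\begin{equation*}
\vect{v}=t^k\vect{c}+(\text{terms of higher degree in } t),
\quad \vect{0}\ne\vect{c}\in R^L .
\end{equation*}
The vector $\vect{c}$ vanishes outside $\set{S}$, and the coefficient of $t^k$
in \eqref{kernel} reads $\matr{H}\vect{c}^T=\vect{0}^T$.

Finally, the $(j,i)$ entry of $\matr{B}$ is a sum of $a_{j,i}$ terms, each of
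the form $x^e$ or $(1+t)x^e$. Substituting these sums into \eqref{perm}
expresses $v_i$, for $i\in\set{S}$, as a sum of
$\perm(\matr{A}_{\set{S}\setminus i})$ terms of the form $(1+t)^m x^e$. The
coefficient of $t^k$ in any such term is $x^e$ or $0$. Thus $c_i$ is a sum of
at most $\perm(\matr{A}_{\set{S}\setminus i})$ monomials, which proves
\eqref{subblock}.
\end{IEEEproof}

\subsection{The Upper Bound for Punctured QC Codes}
The codeword of Lemma~\ref{lem1} does not depend on the puncturing pattern. We
need only know that it survives puncturing.

\begin{thm}[Theorem 9 \cite{BS13}]
\label{thm1}
Let $\matr{H}\in R^{J\times L}$ have weight matrix $\matr{A}$ and define the QC
code $\code{C}$. Let $\code{C}'$ be obtained by puncturing the subblocks
indexed by $\set{P}\subset[L]$, and assume that
$\dim\code{C}'=\dim\code{C}$. Then
\begin{equation}
\label{bound1}
d_{\min}(\code{C}')\le
\minstar{\substack{\set{S}\subseteq[L]\\|\set{S}|=J+1}}\;
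\sum_{i\in\set{S}\setminus\set{P}}\perm(\matr{A}_{\set{S}\setminus i}).
\end{equation}
\end{thm}
\begin{IEEEproof}
Take any $\set{S}$ for which the sum is positive. One of its permanents is
positive, so Lemma~\ref{lem1} provides a nonzero $\vect{c}\in\code{C}$. After
puncturing, this word is still nonzero because the dimension is preserved. Its
weight is $\sum_{i\in\set{S}\setminus\set{P}}\wt(c_i)$, which by
\eqref{subblock} is at most the sum in \eqref{bound1}.
\end{IEEEproof}

The case $\set{P}=\emptyset$ is the bound for QC codes in
\cite[Theorem~8]{SV12}. The next example carries out the construction when all
the unperturbed minors vanish. It also shows why arguments based on smaller
minors need additional care.

\begin{exmp}
\label{ex1}
Let $N\ge3$, $f=1+x+x^2$, $\set{P}=\emptyset$, $\set{S}=[4]$, and
\begin{equation*}
\matr{H}=\begin{bmatrix}1&1&0&0\\1&1&0&0\\f&0&1&1\end{bmatrix}.
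\end{equation*}
The four permanents are $0,0,2,2$, so the bound \eqref{bound1} is $4$. Every
$3\times3$ minor is zero because two rows coincide. Marking the diagonal gives
\begin{equation*}
\matr{B}=\begin{bmatrix}1+t&1&0&0\\1&1+t&0&0\\f&0&1+t&1\end{bmatrix}
\end{equation*}
and $\vect{v}=(0,0,t^2,t^2+t^3)$. The lowest nonzero coefficient is the
codeword $(0,0,1,1)$, of weight $2$.

Suppose instead that we take a nonzero minor of largest order and adjoin a
column, as in \cite{FR14}. Rows $\{1,2\}$ and columns $\{0,1,2\}$ are one such
choice. They give the codeword $(1,1,f,0)$, whose weight $5$ exceeds the bound.

Nor can rows be removed in an arbitrary order. Deleting row and column $2$
leaves a matrix whose $2\times2$ minors all vanish. Deleting row and column $1$
as well gives the vector $(0,0,0,1)$, which violates the check that was deleted
first. (The proof in \cite{BS13} prefers to delete a dependent row, which would
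avoid this outcome here, although a footnote there allows any row.)
\end{exmp}

\begin{remk}
The proof of Lemma~\ref{lem1} also works when $R$ is the group algebra of an
abelian group over any field. A monomial then means a nonzero scalar multiple
of a group element, and the usual signs are restored in the determinants and in
the cofactors $v_i$. Products of monomials remain nonzero, and the signs do not
affect the count of terms. For binary codes, the extension of the bounds of
\cite{SV12} to abelian groups is noted in \cite[Remark~12]{Bha26}.
\end{remk}

\section{The Tighter Bound for Sparse Weight Matrices}
\label{sec4}
If a row of $\matr{A}$ is zero on $\set{S}$, then $\set{S}$ contributes nothing
to \eqref{bound1}. Butler and Siegel improved the bound by leaving such rows
out of the permanents. Their proof omits the details of the degenerate case,
which Lemma~\ref{lem1} covers without further work.

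\begin{thm}[Theorem 12 \cite{BS13}]
\label{thm2}
Keep the hypotheses of Theorem~\ref{thm1}. For $\set{T}\subset[J]$, let
$\matr{A}'$ denote $\matr{A}$ without the rows indexed by $\set{T}$. Then
\begin{equation}
\label{bound2}
d_{\min}(\code{C}')\le\minstar{\set{S},\set{T}}\;
\sum_{i\in\set{S}\setminus\set{P}}\perm(\matr{A}'_{\set{S}\setminus i}),
\end{equation}
where $\set{S}\subseteq[L]$ and $\set{T}$ range over the pairs for which
$|\set{S}|+|\set{T}|=J+1$ and $a_{j,i}=0$ for all $j\in\set{T}$ and
$i\in\set{S}$.
\end{thm}
\begin{IEEEproof}
Take a pair for which the sum is positive, and apply Lemma~\ref{lem1} to
$\matr{H}$ without the rows indexed by $\set{T}$. The resulting nonzero vector
$\vect{c}$ vanishes outside $\set{S}$, while the omitted rows vanish on
$\set{S}$. It therefore satisfies those checks too, and $\vect{c}\in\code{C}$.
After puncturing it is still nonzero, and by \eqref{subblock} its weight is at
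most the sum in \eqref{bound2}.
\end{IEEEproof}

\begin{exmp}
The rate-$1/2$ AR4JA protomatrix is
\begin{equation*}
\matr{A}=\begin{bmatrix}0&0&1&0&2\\1&1&0&1&3\\1&2&0&2&1\end{bmatrix},
\end{equation*}
with $\set{P}=\{4\}$. For $\set{T}=\{0\}$ and $\set{S}=\{0,1,3\}$, the
permanents in \eqref{bound2} are $4$, $3$, and $3$. Since $\set{S}$ is disjoint
from $\set{P}$, the codeword survives puncturing even without the assumption on
dimension. Every direct QC expansion of this protomatrix therefore has
$d_{\min}\le10$, the value found in \cite{BS13}.
\end{exmp}

\section{Conclusion}
\label{sec5}
We have given a short proof of both weight-matrix bounds of Butler and Siegel
for QC codes whose subblocks are punctured without loss of dimension. For each
set of columns that contributes to either bound, a single perturbation of the
parity-check matrix produces a nonzero codeword that obeys the permanent
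estimate in every subblock. The construction is the same whether or not the
original minors vanish, so the step that dominated the earlier proofs is no
longer needed.

\begin{thebibliography}{12}

\bibitem{Gal63}
R.~G. Gallager, \emph{Low-Density Parity-Check Codes}. Cambridge, MA: MIT
Press, 1963.

\bibitem{MD01}
D.~J.~C. MacKay and M.~C. Davey, ``Evaluation of Gallager codes for short block
length and high rate applications,'' in \emph{Codes, Systems, and Graphical
Models}, B.~Marcus and J.~Rosenthal, Eds. New York: Springer-Verlag, 2001,
pp.~113--130.

\bibitem{SV12}
R.~Smarandache and P.~O. Vontobel, ``Quasi-cyclic LDPC codes: Influence of
proto- and Tanner-graph structure on minimum Hamming distance upper bounds,''
\emph{IEEE Trans. Inf. Theory}, vol.~58, no.~2, pp.~585--607, Feb. 2012.

\bibitem{BS13}
B.~K. Butler and P.~H. Siegel, ``Bounds on the minimum distance of punctured
quasi-cyclic LDPC codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~7,
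pp.~4584--4597, Jul. 2013. References are to the version arXiv:1201.2386.

\bibitem{But16}
B.~K. Butler, ``Minimum distances of the QC-LDPC codes in IEEE 802
communication standards,'' arXiv:1602.02831, 2016.

\bibitem{DMT26}
V.~R. Danilko, I.~Yu. Mogilnykh, and Ya.~A. Tikhomolov, ``Minimum distances of
LDPC codes in 5G standard,'' arXiv:2607.04716, 2026.

\bibitem{Tan87}
R.~M. Tanner, ``Convolutional codes from quasi-cyclic codes: A link between the
theories of block and convolutional codes,'' Univ. of California, Santa Cruz,
Tech. Rep., 1987.

\bibitem{FR14}
A.~Frolov and P.~Rybin, ``Upper bounds on the minimum distance of quasi-cyclic
LDPC codes revisited,'' arXiv:1401.2120, 2014.

\bibitem{Can90}
J.~Canny, ``Generalised characteristic polynomials,'' \emph{J. Symbolic
Comput.}, vol.~9, no.~3, pp.~241--250, 1990.

\bibitem{Roj99}
J.~M. Rojas, ``Solving degenerate sparse polynomial systems faster,''
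\emph{J. Symbolic Comput.}, vol.~28, pp.~155--186, 1999.

\bibitem{Edm67}
J.~Edmonds, ``Systems of distinct representatives and linear algebra,''
\emph{J. Res. Nat. Bur. Standards}, vol.~71B, no.~4, pp.~241--245, 1967.

\bibitem{Bha26}
A.~Bhardwaj, M.~Ma, N.~Meister, R.~King, D.~Bluvstein, J.~Preskill, M.~Cain,
Q.~Xu, and H.-Y. Huang, ``High-rate qLDPC processors,'' arXiv:2607.28795, 2026.

\end{thebibliography}
\end{document}
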